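# Local Sparsity Controls the Clustering Error in Unsupervised LLM Safety Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

FreqMask-KM flags an input to a large language model (LLM) when its sparse autoencoder (SAE) code is far from the nearest $K$-means center on a small set of features. Chen, Kur, Shevchenko and Krause (2026) bound the estimation error of this detector up to two clustering remainders, for which they give no rate. We remove both remainders and determine the minimax rate. The key fact is that optimality of the population centers already limits how many decisions a perturbed clustering can change. The limit depends on the dimension of individual clusters and on the mask size, and it needs no margin condition on the cluster boundaries. If the $K$-means objective grows quadratically, we obtain a finite-sample bound covering the centers, the assignments, the mask and the threshold, with no dependence on the number of SAE features. A lower bound matches its leading term up to a universal constant. It also shows that the remainders can dominate: the error can be of order $K/\sqrt n$ when the explicit term of the earlier bound is $O(\sqrt{K\log K/n})$.

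## 1 Introduction

A one-class safety detector learns from safe data alone. Its feature space is typically very large, so one would like to know how much data it needs. Chen et al. (2026) argue that the answer is governed by *local sparsity*: nearby inputs use a common small set of SAE features. Their detector, FreqMask-KM, clusters the safe codes, keeps the $k$ most frequent features, and thresholds the masked $\ell_1$ distance to the nearest center.

Their main theorem bounds the disagreement between the fitted and population detectors by a sampling term plus two clustering errors. Those errors are left unestimated, so the theorem by itself gives neither a rate nor consistency. The difficulty is that clustering takes place in the full feature space, and the score can jump when a point changes cluster. The known dimension-free rates for $K$-means assignments assume that very little mass lies near the cluster boundaries (Levrard, 2015, 2018).

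We show that this boundary assumption is unnecessary, and we find the exact cost of dropping it. We make three contributions.

**Geometry.** Theorem 1 bounds the assignment error and the detector error by the displacement of the centers. It applies to arbitrary fitted centers and adds no assumption to those of Chen et al.

**End-to-end rate.** Theorem 2 assumes bounded codes and quadratic growth of the $K$-means objective, with constant $\kappa$. It gives a finite-sample bound with no unestimated terms, whose leading part is

$$
\frac{\sigma}{\kappa}\sqrt{\frac Kn}\left(\Lambda\sqrt k+\min\left\{\frac{\sqrt{\min(K,d_{\rm loc})}}{\Delta},\ \frac{k}{\tau_q}\right\}\right). \tag{1}
$$

Here $\sigma^2$ and $d_{\rm loc}$ are the largest variance and dimension of a cluster, and $\Delta$ is the separation of the centers. The constant $\Lambda$ bounds the density of the score near its threshold $\tau_q$.

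**Optimality.** Theorem 3 shows that, over a broad parameter range and for large $n$, no estimator improves on (1) by more than a universal factor.

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background: The Masked Detector and Its Oracle Bound

We follow the setting of Chen et al. (2026) and treat the SAE as fixed. The code of a safe input is $Z\sim P_0$ in $\mathbb R_+^{d_2}$, with $\mathbb E\|Z\|^2<\infty$ and average sparsity $s=\mathbb E\|Z\|_0$. Unmarked norms are Euclidean, and $C$ denotes a universal constant that may change between occurrences. Fix $K\ge2$, $1\le k<d_2$ and $q\in(0,1)$.

**Population detector.** Let $\mu^\star$ minimize $W(\mu)=\mathbb E\min_{c\in[K]}\|Z-\mu_c\|^2$. Let $c^\star(z)$ be the index of the nearest center, with ties going to the smallest index. Put $V_c=\{c^\star=c\}$ and $\pi_c=P_0(V_c)$. We assume $\pi_{\min}=\min_c\pi_c>0$, so that $\mu_c^\star=\mathbb E[Z\mid V_c]$. For a $K$-tuple $h$ of vectors or scalars, write $\|h\|_\pi^2=\sum_c\pi_c\|h_c\|^2$.

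Order the frequencies $p_j=P_0(Z_j>0)$ as $p_{(1)}\ge p_{(2)}\ge\cdots$. Let $M^\star$ project onto the set $S^\star$ of the $k$ most frequent features. The score and the detector are

$$
s^\star(z)=\|M^\star(z-\mu^\star_{c^\star(z)})\|_1,\qquad f_q^\star(z)=\mathbf 1\{s^\star(z)>\tau_q\},
$$

where $\tau_q$ is the lower $(1-q)$-quantile of $s^\star(Z)$. The error of a detector $f$ is $\operatorname{err}(f)=P_0(f\ne f_q^\star)$, computed on a fresh point.

**Fitted detector.** From $n$ independent safe codes we obtain centers $\widehat\mu$, their nearest-center rule $\widehat c_n$, and the empirical frequency mask $\widehat M$. Set

$$
\widehat s_n(z)=\|\widehat M(z-\widehat\mu_{\widehat c_n(z)})\|_1,\qquad
\widehat f_{n,q}=\mathbf 1\{\widehat s_n>\tau_q\},\qquad
\eta_{0,n}=P_0(\widehat c_n\ne c^\star).
$$

The detector $\widehat f_{n,q}$ uses the unknown threshold. For a fully data-driven version, let $P_n'$ be the empirical law of $n$ further safe codes, and put

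$$
\widehat\tau\in\arg\min_t|P_n'(\widehat s_n>t)-q|,\qquad \widehat f^{\rm cal}_{n,q}=\mathbf 1\{\widehat s_n>\widehat\tau\}.
$$

**The oracle bound.** The following is Assumption 2 of Chen et al.

**Assumption 1.** The gap $\gamma=p_{(k)}-p_{(k+1)}$ is positive, and $P_0(|s^\star(Z)-\tau_q|\le t)\le L_0t$ for all $t\ge0$.

It implies $\tau_q>0$ and $P_0(s^\star>\tau_q)=q$. Suppose also that in each cluster the masked residual has root mean square norm at most $v$, norm at most $B$, and at most $s_{\max}$ nonconstant coordinates. Their Theorem 1 states that if $n\pi_{\min}\ge8\log(4K/\delta)$ and $n\ge8\gamma^{-2}\log(4d_2/\delta)$, then with probability at least $1-\delta$,

$$
\operatorname{err}(\widehat f_{n,q})\le\eta_{0,n}+L_0\rho_n+L_0\sqrt{\frac{2s_{\max}}{n\pi_{\min}}}\left(v+B\sqrt{2\log\frac{4K}\delta}\right). \tag{2}
$$

Here $\rho_n$ is the largest masked $\ell_1$ distance between a fitted center and the sample mean of its population cluster. The two remainders are $\eta_{0,n}$ and $\rho_n$.

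## 3 Theory: The Minimax Rate under Local Sparsity

We first relate changed decisions to displaced centers. We then bound the displacement and show that the resulting rate is optimal.

**Local geometry.** With $\Sigma_c=\operatorname{Cov}(Z\mid V_c)$, define

$$
\sigma^2=\max_c\operatorname{tr}\Sigma_c,\qquad d_{\rm loc}=\max_c\operatorname{rank}\Sigma_c,\qquad \Delta=\min_{b\ne c}\|\mu_b^\star-\mu_c^\star\|,
$$

$$
D=\min(K,d_{\rm loc}),\qquad \Gamma=\min\{\sqrt D/\Delta,\ k/\tau_q\}.
$$

If each cluster uses at most $s_{\rm loc}$ features, then $d_{\rm loc}\le s_{\rm loc}$. Let $\Lambda$ be the smallest constant such that

$$
P_0\big(|s^\star(Z)-\tau_q|\le t_{c^\star(Z)}\big)\le\Lambda\|t\|_\pi\qquad\text{for all }t\in\mathbb R_+^K. \tag{3}
$$

Assumption 1 always gives $\Lambda\le L_0/\sqrt{\pi_{\min}}$. If its bound holds conditionally on each cluster, then $\Lambda\le L_0$.

**Theorem 1.** *Suppose Assumption 1 holds and $\widehat M=M^\star$. For arbitrary centers $\widehat\mu$, put $h=\widehat\mu-\mu^\star$ and*

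$$
\bar r=4\|h\|_\pi+\frac{10\sqrt D}{\Delta}\max_c\|h_c\|^2 .
$$

*Then $\eta_{0,n}\le10\sqrt D\,\bar r/\Delta$, and*

$$
\operatorname{err}(\widehat f_{n,q})\le\Lambda\sqrt k\,\|h\|_\pi+\min\Big\{\eta_{0,n},\frac{5k\bar r}{\tau_q}\Big\}\le(\Lambda\sqrt k+10\Gamma)\,\bar r .
$$

*In the first of these two inequalities, $\Lambda\sqrt k\|h\|_\pi$ may be replaced by $L_0\max_c\|M^\star h_c\|_1$.*

Chen et al. bound $L_0\max_c\|M^\star h_c\|_1$ by the last two terms of (2). Theorem 1 therefore refines (2) under the same hypotheses.

**Identifiability.** To estimate $\mu^\star$, we must exclude distant centers with nearly the same cost.

**Assumption 2.** The closed convex hull $\mathcal C$ of the support of $P_0$ has diameter at most $R$. For some $\kappa\in(0,1]$ and all $\mu\in\mathcal C^K$,

$$
W(\mu)-W(\mu^\star)\ge\kappa\sum_c\pi_c\min_b\|\mu_b-\mu_c^\star\|^2 .
$$

The reverse inequality always holds with $\kappa=1$. When the optimum is unique, Levrard's margin condition implies Assumption 2 (Levrard, 2015, Proposition 2.2).

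**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\widehat\mu\in\mathcal C^K$ have empirical $K$-means cost no larger than that of $\mu^\star$, as an empirical minimizer does. For $\delta\in(0,1/2)$, put*

$$
n_0=\Big(\frac R\Delta\Big)^6\frac{D\log^3(n/\delta)}{\kappa^2\pi_{\min}^2},\qquad
r_n=\frac\sigma\kappa\sqrt{\frac{K+\log(1/\delta)}n}+\frac{\Delta n_0}{n}.
$$

*There is a universal $C_0$ such that, if*

$$
n\ge C_0\sqrt D\,n_0\qquad\text{and}\qquad n\ge\frac{32p_{(k)}}{\gamma^2}\log\frac{8s}{p_{(k)}\delta}, \tag{4}
$$

*then with probability at least $1-\delta$, after relabeling the centers,*

$$
\|\widehat\mu-\mu^\star\|_\pi\le Cr_n,\qquad
\eta_{0,n}\le\frac{C\sqrt D}{\Delta}r_n,\qquad
\operatorname{err}(\widehat f_{n,q})\le C(\Lambda\sqrt k+\Gamma)\,r_n,
$$

$$
\operatorname{err}(\widehat f^{\rm cal}_{n,q})\le C(\Lambda\sqrt k+\Gamma)\,r_n+\sqrt{2\log(8/\delta)/n}.
$$

The dimension $d_2$ appears in neither the conditions nor the conclusions. If clusters use only part of the mask, a small change to the score takes advantage of this.

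**Corollary 1.** *Suppose $\|M^\star\mu_c^\star\|_0\le s_0\le k$ for all $c$. In the score, replace $\widehat M\widehat\mu_c$ by the vector that keeps only its $s_0$ largest entries. Then Theorem 2 holds with $\Lambda\sqrt{s_0}$ in place of $\Lambda\sqrt k$.*

One may take $s_0=s_{\max}$ unless some masked feature is a positive constant on a whole cluster.

**Optimality.** Now regard $K,k,q,d_2,R,\kappa,\sigma,\Lambda,d_{\rm loc},\Delta,\tau$ as given numbers. Let $\mathcal P$ consist of the laws satisfying Assumptions 1 and 2 such that:

- $\pi_{\min}\ge1/(2K)$ and $\gamma\ge1/3$;
- the cluster variances, the constant in (3) and the cluster dimensions are at most $\sigma^2$, $\Lambda$ and $d_{\rm loc}$;
- the center separation is at least $\Delta$, and $\tau_q\ge\tau$.

Define $\Gamma$ from these numbers, with $\tau$ in place of $\tau_q$.

**Theorem 3.** *Let $K\ge4$, $d_{\rm loc}\ge2$, $d_2\ge K+k$, $R\ge6\Delta\sqrt{K+k}$, and*

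$$
\kappa\le\tfrac14,\qquad\sigma\le\Delta/100,\qquad1/\Lambda\le\tau\le\sigma\sqrt k/12 .
$$

*For all sufficiently large $n$,*

$$
\inf_{\widehat f}\sup_{P_0\in\mathcal P}\mathbb E\operatorname{err}(\widehat f)\ \asymp\ (\Lambda\sqrt k+\Gamma)\frac\sigma\kappa\sqrt{\frac Kn},
$$

*with universal constants. The infimum is over all estimators based on $n$ safe codes. The lower bound holds even if the estimator is told $M^\star$ and $\tau_q$.*

For fixed $q$, the restriction on $\tau$ costs only constants. Indeed, (3) and Markov's inequality show that every law satisfies $(1-q)/\Lambda\le\tau_q\le\sigma\sqrt{k/q}$.

**Proof idea.** Reassigning points near a boundary costs little, while recomputing the affected mean saves an amount quadratic in the mass moved. At an optimum the saving cannot exceed the cost. Applying this in a random direction within a cluster gives the factor $\sqrt{d_{\rm loc}}$. Applying it to each masked coordinate gives $k/\tau_q$, because a reassignment changes a decision only if one of the two scores exceeds $\tau_q$. The same inequality makes the boundary part of the empirical process second order. For the lower bound, we place light atoms on about $K(\Gamma\Delta)^2$ boundaries, and let a barely detectable shift of a center decide the side of each atom.

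## 4 Discussion and Limitations

**The remainders can dominate.** In Theorem 3, take $\kappa=1/4$, $\sigma=\Delta/100$ and $\tau=1/\Lambda=\sigma\sqrt k/12$. The minimax rate is then

$$
\sqrt{K\min(K,k,d_{\rm loc})/n}.
$$

The hard instances (the first family in Appendix B.5) have $L_0\le\Lambda$ and $v,B\le\sigma$. On them, the explicit term of (2) is only $O(\sqrt{K\log(K/\delta)/n})$. Thus for $k,d_{\rm loc}\ge K$ the true error is of order $K/\sqrt n$, and for large $K$ it is carried by the remainders. Either a small local dimension or a small mask prevents this.

**Assumptions.** Theorem 2 requires Assumption 2, which (2) does not. Some growth condition is unavoidable: letting $\kappa\to0$ in Theorem 3 rules out any uniform $n^{-1/2}$ bound in terms of the other parameters. Lloyd's algorithm need not meet the cost condition of Theorem 2, although Theorem 1 applies to its output.

**What remains open.** For balanced clusters, the first condition in (4) scales as $D^{3/2}K^2$, and we do not claim that it or the $1/n$ term is optimal. Theorem 3 concerns large $n$ with the other parameters fixed. Like (2), our results hold the SAE fixed and measure disagreement on safe inputs only.

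## Appendix A: Related Work

### A.1 Rates for $K$-Means

Pollard (1982) proves asymptotic normality of the centers under a positive definite Hessian. Levrard (2015) gives dimension-free fast rates under a margin condition, which requires a sufficiently small linear bound on the mass near the boundaries. Under that condition, Levrard (2018) obtains assignment error $O(\sqrt{K/n})$ for large $n$. Our results show that under quadratic growth alone an additional factor $\sqrt D$ is sufficient and can be necessary.

Le Gouic and Paris (2018) and Li and Cao (2026) relate excess cost to changes in the partition when the clusters are separated by empty regions. Cao, Qi and Wang (2026) determine the minimax excess cost, which does not by itself control assignments or decisions. Our lower bound uses Assouad's hypercube method. Hypercube constructions for quantization go back to Bartlett, Linder and Lugosi (1998).

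### A.2 Optimality and Boundary Mass

The idea of reassigning points and then recentering comes from Hartigan's method, whose geometric consequences are studied by Telgarsky and Vattani (2010). The closest result to our Lemma 2 is due to Levrard (2018, Proposition 4 and Corollary 1). Under a continuity assumption, he shows that the mass within a sufficiently small distance $t$ of the optimal boundaries is at most $8Kt/\Delta$. Lemma 2 replaces $K$ by $\min(K,d_{\rm loc})$, holds at every scale, and has a masked form involving neither $K$ nor $\Delta$. The covering step in Lemma 3 follows an idea of Lei et al. (2019).

## Appendix B: Proofs for the Theory Section

We write $P=P_0$, and $P_n$ for the empirical law of the training sample.

### B.1 Optimality limits reassignment

Put

$$
\phi_b(z)=\|z-\mu_b^\star\|^2-\|z-\mu^\star_{c^\star(z)}\|^2\ge0,\qquad \phi(z)=\min_{b\ne c^\star(z)}\phi_b(z).
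$$

A *labeling* is a measurable map $a:\mathbb R^{d_2}\to[K]$. Inside expectations we write $a$ for $a(Z)$. Its cost on a set $A$ is $\mathcal E(a;A)=\mathbb E[\phi_a(Z)\mathbf 1_A]$, and $\mathcal E(a)$ is its cost on the whole space.

**Lemma 1.** *For every labeling $a$ and every $K$-tuple of vectors $h$,*

$$
|\mathbb E\langle Z-\mu_a^\star,h_a\rangle|\le\sqrt{\mathcal E(a)\,\mathbb E\|h_a\|^2}. \tag{5}
$$

*Suppose either that $A\subset\{c^\star=c,\ a\ne c\}$ and $w=\pi_c$, or that $A\subset\{a=c,\ c^\star\ne c\}$ and $w=\pi_c+P(A)$. Then for every vector $u$,*

$$
\mathbb E\big[|\langle Z-\mu_c^\star,u\rangle|\mathbf 1_A\big]\le\|u\|\sqrt{2w\,\mathcal E(a;A)}. \tag{6}
$$

**Proof.** Expanding the square gives

$$
\mathbb E\|Z-\mu_a^\star-h_a\|^2-W(\mu^\star)=\mathcal E(a)-2\mathbb E\langle Z-\mu_a^\star,h_a\rangle+\mathbb E\|h_a\|^2. \tag{7}
$$

The left side is at least $W(\mu^\star+h)-W(\mu^\star)\ge0$. Replacing $h$ by $th$ gives a nonnegative quadratic in $t$, and (5) is its discriminant inequality.

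For (6), split $A$ into $A_+$ and $A_-$ by the sign of $\langle z-\mu_c^\star,u\rangle$. Apply (5) to the labeling equal to $a$ on $A_\pm$ and to $c^\star$ elsewhere, with $h_c=u$ and all other components zero. Label $c$ now occupies $V_c\setminus A_\pm$ or $V_c\cup A_\pm$, a set of mass at most $w$. Since $\mathbb E[(Z-\mu_c^\star)\mathbf 1_{V_c}]=0$, we obtain

$$
\mathbb E\big[|\langle Z-\mu_c^\star,u\rangle|\mathbf 1_{A_\pm}\big]\le\|u\|\sqrt{w\,\mathcal E(a;A_\pm)}.
$$

Add the two bounds and use Cauchy–Schwarz. ∎

**Lemma 2.** *For every labeling $a$,*

$$
P(a\ne c^\star)\le\frac{10\sqrt{D\,\mathcal E(a)}}{\Delta}, \tag{8}
$$

$$
\mathbb E\Big[\big(s^\star(Z)+\|M^\star(Z-\mu_a^\star)\|_1\big)\mathbf 1\{a\ne c^\star\}\Big]\le4k\sqrt{\mathcal E(a)}. \tag{9}
$$

*Moreover, $P(\phi\le t)\le100Dt/\Delta^2$ for all $t\ge0$.*

**Proof.** A probability is at most its square root, so Markov's inequality gives $P(\phi_a>\Delta^2/2)\le\sqrt{2\mathcal E(a)}/\Delta$. It remains to treat the sets

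$$
A_c=\{c^\star=c,\ a\ne c,\ \phi_a\le\Delta^2/2\}.
$$

Write $\mu_b^\star-\mu_c^\star=\Delta_{cb}u_{cb}$ with $\|u_{cb}\|=1$ and $\Delta_{cb}\ge\Delta$. On $V_c$ we have $\phi_b(z)=\Delta_{cb}^2-2\Delta_{cb}\langle z-\mu_c^\star,u_{cb}\rangle$. Hence

$$
\langle z-\mu_c^\star,u_{cb}\rangle\ge\Delta/4\qquad\text{on }A_c\cap\{a=b\}.
$$

We use this in two ways. First, apply (6) to each set $A_c\cap\{a=b\}$ with $u=u_{cb}$ and sum over $b$. Cauchy–Schwarz gives

$$
\tfrac\Delta4P(A_c)\le\sqrt{2K\pi_c\,\mathcal E(a;A_c)}.
$$

Second, average (6) on $A_c$ over a standard Gaussian vector $u$ in the range of $\Sigma_c$. This range contains $Z-\mu_c^\star$ almost surely on $V_c$. For $y$ in it, $\mathbb E_u|\langle y,u\rangle|\ge\|y\|/\sqrt2$. Also $\mathbb E\|u\|\le\sqrt{d_{\rm loc}}$, and $\|z-\mu_c^\star\|\ge\Delta/4$ on $A_c$. Thus

$$
\tfrac\Delta4P(A_c)\le2\sqrt{d_{\rm loc}\,\pi_c\,\mathcal E(a;A_c)}.
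$$

Take the better bound and sum over $c$ to get $\sum_cP(A_c)\le8\sqrt{D\mathcal E(a)}/\Delta$. Since $\tau_q>0$ forces $D\ge1$, this proves (8).

For (9), let $O_c=\{c^\star=c,\ a\ne c\}$ and $I_c=\{a=c,\ c^\star\ne c\}$. Apply (6) on these sets to each of the $k$ coordinate vectors in $S^\star$. The left side of (9) is at most

$$
k\sum_c\sqrt{2\pi_c\mathcal E(a;O_c)}+k\sum_c\sqrt{2(\pi_c+P(I_c))\mathcal E(a;I_c)}\le(\sqrt2+2)k\sqrt{\mathcal E(a)}.
$$

Finally, let $a$ choose a second-nearest center on $\{\phi\le t\}$ and equal $c^\star$ elsewhere. Then $\mathcal E(a)\le tP(\phi\le t)$, and (8) gives the last claim. ∎

### B.2 From centers to decisions

**Proof of Theorem 1.** Take $a=\widehat c_n$, and abbreviate

$$
e=\sqrt{\mathcal E(a)},\quad r=\|h\|_\pi,\quad H=\max_c\|h_c\|,\quad w=\sqrt{\mathbb E\|h_a\|^2},\quad G=10\sqrt D/\Delta .
$$

Because $a$ is the nearest-center rule for $\widehat\mu$,

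$$
\mathbb E\|Z-\widehat\mu_a\|^2\le\mathbb E\|Z-\widehat\mu_{c^\star}\|^2=W(\mu^\star)+r^2 .
$$

With (7) and (5), this gives $(e-w)^2\le r^2$, so $e\le r+w$. By (8), $\eta_{0,n}\le Ge$. Since $w^2\le r^2+H^2\eta_{0,n}$,

$$
w\le r+H\sqrt{Ge}\le r+\tfrac12e+\tfrac12GH^2 .
$$

It follows that $e\le4r+GH^2=\bar r$, and then that $w\le\bar r$ and $\eta_{0,n}\le G\bar r$.

Let $t_c=\|M^\star h_c\|_1\le\sqrt k\|h_c\|$. On $\{a=c^\star\}$, a changed decision requires $|s^\star-\tau_q|\le t_{c^\star}$. This event has probability at most $\Lambda\sqrt k\,r$ by (3), and at most $L_0\max_ct_c$ by Assumption 1.

The set $\{a\ne c^\star\}$ has probability $\eta_{0,n}$. On it, a changed decision requires $s^\star+\widehat s_n>\tau_q$. We have $\widehat s_n\le\|M^\star(Z-\mu_a^\star)\|_1+t_a$. By Markov's inequality and (9), these changed decisions have probability at most

$$
\frac{4ke+\mathbb Et_a}{\tau_q}\le\frac{4ke+\sqrt k\,w}{\tau_q}\le\frac{5k\bar r}{\tau_q}.
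$$

Adding the two contributions proves the theorem. ∎

### B.3 Estimating the centers

In this subsection Assumption 2 and (4) hold, and $\ell=\log(n/\delta)$. For large $C_0$ we have $n\ge\max(K,8)$ and $\ell\ge1$. Note also that $\sigma,\Delta\le R$. We use three standard results.

**(T) Talagrand's inequality** (Bousquet, 2002). For a separable class of functions with $|f|\le b$ and $\operatorname{Var}f\le v^2$, with probability at least $1-e^{-y}$,

$$
\sup_f(P_n-P)f\le C\Big(\mathbb E\sup_f(P_n-P)f+v\sqrt{y/n}+by/n\Big).
$$

**(S) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). Let $N$ be a seminorm on a Euclidean space, and let $g$ be a standard Gaussian vector. The Euclidean ball of radius $t$ can be covered by at most $\exp(Ct^2(\mathbb EN(g))^2/u^2)$ balls of $N$-radius $u$.

**(D) Dudley's bound**, in the truncated form of Srebro et al. (2010). Let $\mathcal T\subset[-b,b]^\nu$ have $\ell_\infty$ covering numbers $\mathcal N(u)$. For independent random signs $\epsilon_i$ and $0<u_0\le b$,

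$$
\mathbb E\sup_{x\in\mathcal T}\sum_i\epsilon_ix_i\le C\Big(\nu u_0+\sqrt\nu\int_{u_0}^b\sqrt{\log\mathcal N(u)}\,du\Big).
$$

For $\mu\in\mathcal C^K$, let $\widetilde\mu_c$ be a component of $\mu$ nearest to $\mu_c^\star$. The open balls of radius $\Delta/2$ around the population centers are disjoint. We may therefore label $\mu$ so that $\mu_c=\widetilde\mu_c$ whenever $\|\widetilde\mu_c-\mu_c^\star\|<\Delta/2$, and we always do so. Put

$$
h=\mu-\mu^\star,\qquad\widetilde h=\widetilde\mu-\mu^\star,\qquad|h|^2=\sum_c\|h_c\|^2 .
$$

Then $\|\widetilde h_c\|\le\|h_c\|\le(2R/\Delta)\|\widetilde h_c\|$, so

$$
|h|\le\frac{2R}{\Delta\sqrt{\pi_{\min}}}\|\widetilde h\|_\pi . \tag{10}
$$

The gain from reassignment is

$$
g_\mu(z)=\|z-\widetilde\mu_{c^\star(z)}\|^2-\min_b\|z-\mu_b\|^2\ge0 .
$$

**Lemma 3.** *With probability at least $1-\delta/6$, every $\mu\in\mathcal C^K$ with $|h|\ge R/n$ satisfies*

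$$
(P_n-P)g_\mu\le\frac{C(R|h|)^{3/2}}\Delta\sqrt{\frac{D\ell^3}n}.
$$

**Proof.** Fix $t\ge R/n$ and consider all $\mu$ with $|h|\le t$. Moving a center by at most $t$ within $\mathcal C$ changes its squared distance to any $z\in\mathcal C$ by at most $2Rt$. Hence $0\le g_\mu\le4Rt$ on $\mathcal C$.

If $t<\Delta/2$, then $\widetilde\mu=\mu$, and $g_\mu$ vanishes on $\mathcal C$ outside $A_t=\{\phi\le4Rt\}$. If $t\ge\Delta/2$, put $A_t=\mathcal C$. In both cases

$$
P(A_t)\le\beta_t:=400DRt/\Delta^2,
$$

by Lemma 2 in the first case and because $\beta_t\ge1$ in the second.

Next we linearize. Put $\theta_b=(h_b,\|h_b\|^2/R)$ and $\psi_b(z)=(-2(z-\mu_b^\star),R)$, and define $\widetilde\theta_b$ from $\widetilde h_b$ in the same way. For $z\in V_c\cap\mathcal C$,

$$
g_\mu(z)=\max_b\big\{\langle\widetilde\theta_c,\psi_c(z)\rangle-\langle\theta_b,\psi_b(z)\rangle-\phi_b(z)\big\}.
$$

This is a maximum of $K$ affine functions of $(\theta,\widetilde\theta)$, with gradients of norm at most $4R$. The parameter $(\theta,\widetilde\theta)$ has norm at most $2t$.

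Condition on the sample, and let $\nu$ be the number of sample points in $A_t$. Let $N$ be the largest absolute value of the at most $nK\le n^2$ associated linear forms. Then $\mathbb EN(g)\le CR\sqrt{\log n}$. By (S), the vectors of values of $g_\mu$ on these $\nu$ points satisfy

$$
\log\mathcal N(u)\le CR^2t^2u^{-2}\log n .
$$

By (D) with $u_0=Rt/\sqrt n$, their expected Rademacher supremum is at most $CRt\sqrt\nu\log^{3/2}n$. Symmetrization and $\mathbb E\nu\le n\beta_t$ give

$$
\mathbb E\sup_{|h|\le t}(P_n-P)g_\mu\le CRt\sqrt{\beta_t\ell^3/n}.
$$

Apply (T) with $b=4Rt$, $v=4Rt\sqrt{\beta_t}$ and $y$ a large constant multiple of $\ell$. Since $\beta_t\ge1/n$, both deviation terms are at most $CRt\sqrt{\beta_t\ell^3/n}$. Finally, $|h|\le R\sqrt K$ always holds, so a union bound over $O(\log n)$ values $t=2^jR/n$ proves the lemma. ∎

**Lemma 4.** *With probability at least $1-\delta/2$, the fitted centers satisfy $\bar r\le Cr_n$.*

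**Proof.** Let $X(z)=(\pi_c^{-1/2}(z-\mu_c^\star)\mathbf 1_{V_c}(z))_{c\le K}$ and $\xi=\|P_nX\|$. The vector $X(Z)$ is centered, with $\mathbb E\|X\|^2\le K\sigma^2$ and $\|X\|\le R/\sqrt{\pi_{\min}}$. For a unit vector $u=(u_c)$,

$$
\mathbb E\langle u,X\rangle^2=\sum_cu_c^\top\Sigma_cu_c\le\sigma^2 .
$$

By (T), with probability at least $1-\delta/6$,

$$
\xi\le C\sigma\sqrt{\frac{K+\log(1/\delta)}n}+\frac{CR\ell}{n\sqrt{\pi_{\min}}}. \tag{11}
$$

By the Chernoff bound, $P_n(V_c)\ge(1-\kappa/2)\pi_c$ for all $c$, except with probability $Ke^{-n\pi_{\min}\kappa^2/8}\le\delta/6$. We work on these two events and that of Lemma 3.

Take $\mu=\widehat\mu$ and $r=\|\widetilde h\|_\pi$. Since $W(\mu)-W(\mu^\star)=r^2-Pg_\mu$, Assumption 2 says that $Pg_\mu\le(1-\kappa)r^2$. The condition on the empirical cost gives

$$
\begin{aligned}
0&\ge\sum_cP_n(V_c)\|\widetilde h_c\|^2-2\sum_c\big\langle P_n[(Z-\mu_c^\star)\mathbf 1_{V_c}],\widetilde h_c\big\rangle-P_ng_\mu\\
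&\ge\tfrac\kappa2r^2-2\xi r-(P_n-P)g_\mu .
\end{aligned}
$$

If $|h|<R/n$, then $r<R/n$. Otherwise, either $r\le8\xi/\kappa$ or $\kappa r^2/4\le(P_n-P)g_\mu$. In the last case, Lemma 3 and (10) yield

$$
r\le\frac{CR^6D\ell^3}{\Delta^5\kappa^2\pi_{\min}^{3/2}n}=C\Delta\sqrt{\pi_{\min}}\,\frac{n_0}n .
$$

Together with (11), all cases give

$$
r\le C\frac\sigma\kappa\sqrt{\frac{K+\log(1/\delta)}n}+C\Delta\sqrt{\pi_{\min}}\,\frac{n_0}n\le Cr_n .
$$

Using $K+\log(1/\delta)\le2\ell/\pi_{\min}$ and (4), we conclude that

$$
\max_c\|\widetilde h_c\|^2\le\frac{r^2}{\pi_{\min}}\le C\Delta^2\Big(\frac{n_0}{Dn}+\frac{n_0^2}{n^2}\Big)\le\frac{C\Delta^2n_0}{\sqrt D\,n}\le\frac{C\Delta^2}{C_0}.
$$

For large $C_0$ this is below $\Delta^2/4$, so $h=\widetilde h$. The last two displays then give $\bar r\le Cr_n$. ∎

### B.4 The mask, the threshold and the main theorem

**Lemma 5.** *Under the second condition in (4), $\widehat M=M^\star$ with probability at least $1-\delta/4$.*

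**Proof.** Write $p=p_{(k)}$ and $t=p-\gamma/2\ge p/2$. The condition implies $n\gamma\ge4$. Let $N_j\sim\operatorname{Bin}(n,p_j)$ count the activations of feature $j$. It suffices to have $N_j>nt$ on $S^\star$ and $N_j<nt$ off $S^\star$.

For $j\in S^\star$, the Chernoff bound gives $\Pr(N_j\le nt)\le e^{-n\gamma^2/(8p)}$. For $j\notin S^\star$,

$$
\Pr(N_j\ge nt)\le\frac{\mathbb E[N_j\mathbf 1\{N_j\ge nt\}]}{nt}=\frac{p_j}t\Pr\big(1+\operatorname{Bin}(n-1,p_j)\ge nt\big).
$$

The last probability is at most $\Pr(\operatorname{Bin}(n,p_{(k+1)})\ge np_{(k+1)}+n\gamma/4)$, which Bernstein's inequality bounds by $e^{-n\gamma^2/(32p)}$.

Thus every feature $j$ fails with probability at most $(2p_j/p)e^{-n\gamma^2/(32p)}$. Sum over $j$ and use $\sum_jp_j=s$. ∎

**Lemma 6.** *Conditionally on the training sample, with probability at least $1-\delta/4$,*

$$
\operatorname{err}(\widehat f^{\rm cal}_{n,q})\le3\operatorname{err}(\widehat f_{n,q})+\sqrt{2\log(8/\delta)/n}.
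$$

**Proof.** Put $e=\operatorname{err}(\widehat f_{n,q})$, $Q(t)=P(\widehat s_n>t)$ and $u=\sqrt{\log(8/\delta)/(2n)}$. Since $P(s^\star>\tau_q)=q$, we have $|Q(\tau_q)-q|\le e$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_t|P_n'(\widehat s_n>t)-Q(t)|\le u$ with the stated probability. The definition of $\widehat\tau$ then gives $|Q(\widehat\tau)-q|\le e+2u$. The sets $\{\widehat s_n>t\}$ are nested, so the two fitted detectors differ on a set of mass $|Q(\widehat\tau)-Q(\tau_q)|\le2e+2u$. ∎

**Proof of Theorem 2.** Intersect the events of Lemmas 4, 5 and 6, and apply Theorem 1. ∎

**Proof of Corollary 1.** On $\{\widehat M=M^\star\}$, the truncated center $\nu_c$ is a best $s_0$-sparse approximation of $M^\star\widehat\mu_c$. Hence $\nu_c-M^\star\mu_c^\star$ has norm at most $2\|h_c\|$ and at most $2s_0$ nonzero entries. Repeat the proof of Theorem 1 with

$$
t_c=\|\nu_c-M^\star\mu_c^\star\|_1\le3\sqrt{s_0}\,\|h_c\| .
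$$

The error is at most $3\Lambda\sqrt{s_0}\|h\|_\pi+\min\{\eta_{0,n},7k\bar r/\tau_q\}$. Lemmas 4, 5 and 6 apply unchanged. ∎

### B.5 The minimax rate

**Proof of Theorem 3.** For the upper bound, split the sample in half and integrate the bound for $\widehat f^{\rm cal}$ over $\delta\in[1/n,1/2)$. For large $n$, (4) holds uniformly over $\mathcal P$, and the terms of order $\log^3n/n$ are negligible. The calibration term is absorbed because $\Lambda\sigma\sqrt k\ge12$.

For the lower bound, rescale so that $\Delta=1$. The symbols $O(\cdot)$ and $o(1)$ refer to $n\to\infty$ with all other parameters fixed.

**Step 1: construction.** We use a set $S$ of $k$ coordinates, and $K$ further coordinates with basis $e_1,\dots,e_K$. All remaining coordinates are zero. Take an integer $1\le m\le\min(K/4,d_{\rm loc}/2)$ and vectors $y_1,\dots,y_m\in\mathbb R^S$ such that

$$
\|y_i\|_1\ge6\tau,\qquad Q:=(\langle y_i,y_{i'}\rangle)_{i,i'}\preceq\mathrm{Id}. \tag{12}
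$$

Two choices are made in Step 4.

Form $\lfloor K/(4m)\rfloor$ pairs of *twin blocks* from the labels $[K]$. Each block is a disjoint union $I\cup J$ with $|I|=|J|=m$. Within a block, identify $I$ with $[m]$ and define the orthonormal vectors

$$
u_j=e_j\quad(j\in J),\qquad u_i=y_i+\sum_{i'\in I}\big[(\mathrm{Id}-Q)^{1/2}\big]_{ii'}e_{i'}\quad(i\in I).
$$

With the block's offset $x_0=4(\mathbf 1_S+\sum_{c\in I\cup J}e_c)$, put

$$
x_c=x_0+u_c\quad(c\in I\cup J),\qquad z_{ij}=x_0+u_i+u_j\quad(i\in I,\ j\in J).
$$

For a label $c$ in no block, put $x_c=4(\mathbf 1_S+e_c)$. The points $x_c$ are at least $\sqrt2$ apart. The point $z_{ij}$ is at distance $1$ from $x_i$ and $x_j$, and at least $\sqrt3$ from every other $x_c$.

Let $\mathsf E$ be the set of pairs $(i,j)$ over all blocks, so that $|\mathsf E|\ge Km/4$. Let $\Omega$ be the set of $\omega\in\{\pm1\}^{\mathsf E}$ that give opposite signs to corresponding pairs in twin blocks. It is a hypercube of dimension $|\mathsf E|/2$. Set

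$$
\alpha=\sqrt{\frac{Km}{12n}},\qquad\epsilon=\frac{\sigma\alpha}{2m},\qquad p=\frac\epsilon{4\kappa K},\qquad\pi_0=\frac{1-|\mathsf E|p}K .
$$

Let $T$ be a symmetric variable on $[-6\tau,6\tau]$ with $\Pr(|T|>3\tau)=q$. We require its density to be at most $\Lambda/4$ everywhere and equal to $\Lambda/4$ near $\pm3\tau$. This is possible because $\Lambda\tau\ge1$.

For $\omega\in\Omega$, the law $P_\omega$ gives mass $p$ to each *atom* $z_{ij}$. It gives mass $\pi_0$ to the *core* of each label $c$, which is distributed as

$$
x_c+(T/k)\mathbf 1_S+N_c .
$$

Here $N_c=0$ unless $c=i$ belongs to the set $I$ of some block. In that case $N_i=\pm(\sigma/2)e_j$, independently of $T$, where $j$ is uniform on $J$ and the sign has conditional mean $\alpha\omega_{ij}$. Thus $\mathbb EN_i=\epsilon\sum_j\omega_{ij}u_j$. Each core lies within distance $\sigma/\sqrt2\le0.01$ of its $x_c$, and the whole support lies in the cube $[0,6]^{K+k}$.

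**Step 2: the optimum and Assumption 2.** Projecting centers onto the cube does not increase $W$, so it suffices to consider centers in the cube. Put $d_c=\min_b\|\mu_b-x_c\|$.

*Suppose first that $d_c\le0.1$ for all $c$.* After relabeling, $\|\mu_c-x_c\|\le0.1$ for every $c$. Each core is then assigned to its own center, and $z_{ij}$ is assigned to $i$ or $j$. Encode an assignment of the atoms by $\zeta\in\{\pm1\}^{\mathsf E}$, where $+1$ means $i$. Let $\pi_c^\zeta=1/K+O(\epsilon)$, $\mu_c^\zeta$ and $F(\zeta)$ be the masses, means and cost of the resulting partition. Then

$$
W(\mu)=\min_\zeta\Big\{F(\zeta)+\sum_c\pi_c^\zeta\|\mu_c-\mu_c^\zeta\|^2\Big\}. \tag{13}
$$

Within a block,

$$
\begin{aligned}
\mu_i^\zeta-x_i&=\sum_j\big(\epsilon\omega_{ij}+Kp\mathbf 1\{\zeta_{ij}=1\}\big)u_j+O(\epsilon^2),\\
\mu_j^\zeta-x_j&=\sum_iKp\mathbf 1\{\zeta_{ij}=-1\}u_i+O(\epsilon^2).
\end{aligned}
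$$

The cost $F_0$ of this partition with centers $x_c$ does not depend on $\zeta$. By orthonormality,

$$
\begin{aligned}
F(\zeta)&=F_0-\sum_c\pi_c^\zeta\|\mu_c^\zeta-x_c\|^2\\
&=F_0-\frac1K\sum_{(i,j)\in\mathsf E}\big(\epsilon^2+K^2p^2+2\epsilon Kp\,\omega_{ij}\mathbf 1\{\zeta_{ij}=1\}\big)+O(\epsilon^3).
\end{aligned}
$$

Write $\pi=\pi^\omega$. If $\zeta$ differs from $\omega$ in $H\ge1$ places, then

$$
F(\zeta)-F(\omega)=2\epsilon pH+O(\epsilon^3),
$$

$$
2\kappa\|\mu^\zeta-\mu^\omega\|_\pi^2=4\kappa Kp^2H+O(\epsilon^3)=\epsilon pH+O(\epsilon^3).
$$

For large $n$, the first quantity exceeds the second, and $\pi_c^\zeta\ge\pi_c/2\ge2\kappa\pi_c$. Hence (13) gives

$$
W(\mu)-F(\omega)\ge2\kappa\min_\zeta\big(\|\mu^\zeta-\mu^\omega\|_\pi^2+\|\mu-\mu^\zeta\|_\pi^2\big)\ge\kappa\|\mu-\mu^\omega\|_\pi^2 .
$$

At $\mu=\mu^\omega$, the minimum in (13) is attained only at $\zeta=\omega$. So $W(\mu^\omega)=F(\omega)$, and $\mu^\omega$ assigns the atoms according to $\omega$.

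*Suppose next that $U\ge1$ labels have $d_c>0.1$.* Let $\overline W$ be the objective for the limiting law, with $\alpha=p=0$. Call $c$ good if $d_c\le0.1$ and the ball of radius $1/2$ around $x_c$ contains exactly one center. These balls are disjoint, so there are no more balls with several centers than empty balls. Hence at most $2U$ labels are not good.

Compared with the center $x_c$, a good core has excess cost exactly $d_c^2$. Any core has excess cost at least $(d_c-\sigma)_+^2-\sigma^2\ge d_c^2/2-2\sigma^2$. Since $U\le100\sum_cd_c^2$ and $\sigma\le0.01$,

$$
\overline W(\mu)-\overline W(x)\ge\frac1K\Big(\frac12\sum_cd_c^2-4\sigma^2U\Big)\ge\frac{0.46}K\sum_cd_c^2 .
$$

Here $\sum_cd_c^2\ge0.01$. Moreover, $W\to\overline W$ uniformly over centers in the cube, $\mu^\omega\to x$ and $\pi_c\to1/K$. For large $n$ we therefore have

$$
W(\mu)-W(\mu^\omega)\ge\tfrac14\sum_c\pi_c\min_b\|\mu_b-\mu_c^\omega\|^2 .
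$$

The two cases show that $\mu^\omega$ is the population optimum and that Assumption 2 holds.

**Step 3: the population detector.** For large $n$, the cluster masses are at least $1/(2K)$ and the separation is at least $1$. The cluster variances are at most $\sigma^2/2+o(1)\le\sigma^2$. Each cluster varies only along $\mathbf 1_S$ and at most $m$ vectors $u_c$, so its dimension is at most $m+1\le d_{\rm loc}$. The features in $S$ are always active, while every other feature has frequency at most $2m/K+o(1)\le1/2+o(1)$. Hence $S^\star=S$ and $\gamma\ge1/3$.

The atom $z_{ij}$ has score $o(1)$ if $\omega_{ij}=1$. If $\omega_{ij}=-1$, its score is $\|y_i\|_1+o(1)\ge6\tau-o(1)$.

Put $\theta_c=\langle\mathbf 1_S,\mu_c^\omega-x_c\rangle=o(1)$. A core point with $|T|<\tau$ has score at most $\tau+o(1)$. A core point with $|T|\ge\tau$ has score exactly $|T-\theta_c|$, because all its masked residuals have the sign of $T$.

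Exactly half of the signs in $\omega$ are negative. Therefore, for $t$ in a fixed neighborhood of $3\tau$,

$$
P_\omega(s^\star>t)=(1-|\mathsf E|p)\Big(q-\frac\Lambda2(t-3\tau)\Big)+\frac{|\mathsf E|p}2 .
$$

It follows that $\tau_q=3\tau+o(1)$, with the same value for every $\omega\in\Omega$. Revealing $M^\star$ and $\tau_q$ thus gives no information about $\omega$.

For $t<\tau$, the event $|s^\star-\tau_q|\le t$ contains only core points with score $|T-\theta_c|$. This variable has density at most $\Lambda/2$, so the event has conditional probability at most $\Lambda t$ in each cluster. For $t\ge\tau$ the same bound holds because $\Lambda\tau\ge1$. This verifies (3) and Assumption 1, so $P_\omega\in\mathcal P$.

**Step 4: testing.** Neighbors $\omega,\omega'$ in $\Omega$ differ on one pair and its twin. For $\alpha\le1/2$,

$$
\operatorname{KL}(P_\omega^n,P_{\omega'}^n)\le\frac{2n}{Km}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{6n\alpha^2}{Km}=\frac12 .
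$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

Represent each coordinate of $\Omega$ by one of its two pairs $(i,j)$. Suppose we have disjoint sets $A_{ij}$ on which $P_\omega$ does not depend on $\omega$. Suppose also that flipping coordinate $(i,j)$ always changes $f_q^\star$ on a subset of $A_{ij}$ of mass at least $\beta$.

For any detector, its errors on $A_{ij}$ under the two neighbors then sum to at least $\beta$. For any estimator, their expectations sum to at least $\beta/2$, by the total variation bound. Averaging over $\Omega$ and summing over its coordinates gives

$$
\max_{\omega\in\Omega}\mathbb E_\omega\operatorname{err}(\widehat f)\ge\frac{|\mathsf E|\beta}8\ge\frac\beta p\cdot\frac\sigma{256\kappa}\sqrt{\frac{Km}{12n}}. \tag{14}
$$

We apply this to two families.

*First family: changed assignments.* Take

$$
m=\big\lfloor\min\{K/4,\ d_{\rm loc}/2,\ k^2/(288\tau^2)\}\big\rfloor .
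$$

Since $\tau\le\sqrt k/1200$, we have $m\ge1$, and so $m\ge\Gamma^2/576$. Let $k'\in(k/2,k]$ be a power of two. Let the $y_i$ run cyclically through the rows of a $k'\times k'$ Hadamard matrix, multiplied by $6\tau/k'$ and padded with zeros. Then $\|y_i\|_1=6\tau$, and

$$
\|Q\|_{\rm op}=\Big\lceil\frac m{k'}\Big\rceil\frac{36\tau^2}{k'}\le\frac{144m\tau^2}{k^2}+\frac{72\tau^2}k\le1,
$$

so (12) holds. By Step 3, the atom $z_{ij}$ is flagged exactly when $\omega_{ij}=-1$. With $A_{ij}=\{z_{ij}\}$ and $\beta=p$, (14) gives the lower bound $C^{-1}\Gamma(\sigma/\kappa)\sqrt{K/n}$.

*Second family: shifted scores.* Take $m=1$ and $y_1=\mathbf 1_S/\sqrt k$, which satisfies (12). Let $A_{ij}$ be the support of the core of $j$. On it, the detector accepts exactly when $|T-\theta_j|\le\tau_q$. Flipping $\omega_{ij}$ moves $\theta_j$ between $0$ and $\sqrt k\,p/(\pi_0+p)$. Both ends of the acceptance interval move within regions where $T$ has density $\Lambda/4$. We may therefore take

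$$
\beta=\pi_0\cdot\frac\Lambda2\cdot\frac{\sqrt k\,p}{\pi_0+p}\ge\frac{\Lambda\sqrt k\,p}4 .
$$

Now (14) gives the lower bound $C^{-1}\Lambda\sqrt k(\sigma/\kappa)\sqrt{K/n}$.

Both families lie in $\mathcal P$, and the larger of the two bounds is at least half their sum. ∎
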